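\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\nto}{\nrightarrow}
\newcommand{\both}{\leftrightarrow}

\begin{document}

\title{A Short Proof of the Minimum Cost Homomorphism Dichotomy for
Semicomplete Digraphs with Possible Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homomorphism of a digraph $D$ to a digraph $H$ is a mapping of
$V(D)$ to $V(H)$ that takes arcs to arcs. In the problem MinHOM($H$),
the digraph $H$ is fixed, sending a vertex of the input $D$ to a
vertex of $H$ has a given cost, and a cheapest homomorphism is sought.

Kim and Gutin determined the complexity of MinHOM($H$) for every
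semicomplete digraph $H$ with possible loops. We give a short proof of
their theorem, including both of their descriptions of the polynomial
cases. All NP-hard cases come from one reduction. Apart from two
directed cycles, all polynomial cases are solved by sorting the
vertices of $H$ by out-degree minus in-degree and computing a minimum
cut. We assume only the NP-hardness of the maximum independent set
problem and the polynomial time solvability of the minimum cut
problem.
\end{abstract}

\section{Introduction, Terminology and Notation}

Let $D$ and $H$ be digraphs. A {\em homomorphism} of $D$ to $H$ gives
each vertex $u$ of $D$ a {\em color} $f(u)\in V(H)$ so that $f(u)f(v)$
is an arc of $H$ for every arc $uv$ of $D$. For a fixed $H$, an
instance of the {\em minimum cost homomorphism problem} MinHOM($H$)
consists of a digraph $D$ and nonnegative costs $c_i(u)$, where
$u\in V(D)$ and $i\in V(H)$. One has to find a homomorphism $f$
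minimizing $\sum_u c_{f(u)}(u)$, or report that there is no
homomorphism. The problem is due to Gutin, Rafiey, Yeo and Tso
\cite{GRYT}.

Kim and Gutin \cite{KG} classified MinHOM($H$) for semicomplete
digraphs with possible loops. Their hardness proof combines two
reductions of their own with the classifications for loopless
semicomplete digraphs \cite{BHM,GRY} and reflexive graphs \cite{GHRY},
and with three lemmas from \cite{GK}. For the polynomial cases, they
order each component of the symmetric part of $H$, insert these
orderings among the loopless vertices, and check by cases that the
algorithm of \cite{GRY} applies. Two characterizations of proper
interval graphs are also used.

Dichotomies have since been proved for reflexive digraphs \cite{GHKR},
for all digraphs \cite{HR}, and for general constraint languages
\cite{T,KZ}. Deducing the theorem of \cite{KG} from the general
dichotomies moves the work into their much longer proofs, and the
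explicit conditions on $H$ must still be derived.

In this paper, we prove the theorem of Kim and Gutin without any of
these results. We assume only that the maximum independent set problem
is NP-hard \cite{Karp} and that a minimum cut in a network can be found
in polynomial time \cite{EK}. Two observations make the proof short.
First, each obstruction to tractability contains a chain of at most six
pairs of vertices to which one and the same reduction applies. Second,
in the absence of obstructions, the relation `$xy$ is not an arc' is
transitive, even when $x=y$ is allowed. This lets us order the vertices
with and without loops at the same time. Thus the reflexive and loopless
cases need no separate treatment, and of the forbidden subgraphs of
proper interval graphs we meet only the claw and the 4-cycle.

The tools come from earlier work, although we prove what we need of
them. Our links of length one are the arcs of the pair digraph of Hell
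and Rafiey \cite{HR}, and our invertible pairs are a variant of their
symmetrically invertible pairs. Slack links correspond to the soft
edges of Kolmogorov and \v{Z}ivn\'y, and Lemma \ref{red} is in essence
a special case of their hardness criterion
\cite[Theorem 9(a) and Lemma 15]{KZ}; see also Takhanov \cite{T}. The
two claims in Lemma \ref{order} are the Ferrers and semitransitivity
axioms for semiorders \cite{Luce,SS}, whose connection with proper
interval graphs is due to Roberts \cite{Rob}. Sorting by score is
standard in that theory. The network in Lemma \ref{poly} and the
intervals in Lemma \ref{db} are adapted from \cite{GHRY}. Our
contribution is to show that these elementary tools give the whole
theorem.

We now fix notation, which mostly follows \cite{KG}. For vertices $x,y$
of $H$, possibly equal, we write $x\to y$ and say that $x$ {\em
dominates} $y$ if $xy\in A(H)$; otherwise we write $x\nto y$. We write
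$x\both y$ if $x\to y$ and $y\to x$, and then call the arc $xy$ {\em
symmetric}. We write $x\mapsto y$ if $x\to y$ and $y\nto x$. Put
$N^+(x)=\{y: x\to y\}$ and $N^-(x)=\{y: y\to x\}$. The digraph $H$ is
{\em semicomplete with possible loops (w.p.l.)} if $x\to y$ or $y\to x$
whenever $x\ne y$, and {\em reflexive} if all its vertices have loops.
Reversing all arcs gives the {\em converse} of $H$.

The vertices with loops induce the subdigraph $L$ of $H$, and the
remaining vertices induce $I$; either may be empty. The undirected
graph $U(H^{sym})$ has vertex set $V(H)$ and an edge $xy$ whenever
$x\both y$. A {\em proper interval graph} is the intersection graph of
a family of real intervals none of which contains another. A {\em claw}
is $K_{1,3}$. We disregard loops when speaking of induced claws and
4-cycles of an undirected graph.

Directed cycles have at least two vertices. The loopless directed cycle
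and the transitive tournament on $k$ vertices are $\vec C_k$ and
$TT_k$. The digraph $TT_k[S_1,\ldots,S_k]$ consists of disjoint
digraphs $S_1,\ldots,S_k$ and all arcs from $S_i$ to $S_j$ for $i<j$.

\section{Classification for Semicomplete Digraphs with Possible Loops}

Let $W$ be $\vec C_2$ with one loop added, and let $\vec C_3^*$ be
$\vec C_3$ with three loops added. Let $R$ be the reflexive digraph on
three vertices $x,y,z$ with $x\mapsto y\mapsto z$ and $z\both x$, and
let $R'$ be obtained from $R$ by deleting the loop at $y$.

The following is the main theorem of Kim and Gutin
\cite[Theorem 3.2]{KG}. We have added conditions (ii-c) and (ii-d),
through which our proof runs.

\begin{theorem}\label{main}
For a semicomplete digraph $H$ w.p.l., consider the following
conditions.
\begin{description}
\item[(i)] $H=\vec C_2$ or $H=\vec C_3$.

\item[(ii-a)] $L$ has no induced $R$ or $\vec C_3^*$, and $U(L^{sym})$
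is a proper interval graph; $I$ is a transitive tournament; and $H$ has
no induced $W$, $R'$, or $\vec C_3$ with at least one loop.

\item[(ii-b)] $H=TT_k[S_1,\ldots,S_k]$, where every $S_i$ is a single
loopless vertex, or a reflexive semicomplete digraph with no induced
$R$ such that $U(S_i^{sym})$ is a connected proper interval graph.

\item[(ii-c)] {\rm (C1)} Both ends of every symmetric arc have loops;\\
{\rm (C2)} the relation $\mapsto$ is transitive; and\\
{\rm (C3)} $U(H^{sym})$ has no induced claw and no induced 4-cycle.

\item[(ii-d)] $H$ has a {\em staircase ordering}, that is, a linear
ordering of $V(H)$ in which $x\to y$, $x'\le x$ and $y'\ge y$ imply
$x'\to y'$.
\end{description}
Conditions (ii-a)--(ii-d) are equivalent. If they hold, or if (i)
holds, then MinHOM($H$) is polynomial time solvable. In all other cases
it is NP-hard.
\end{theorem}

Subsection \ref{hardsec} proves hardness when (i) and (ii-c) both fail.
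Subsection \ref{polysec} shows that (ii-c) implies (ii-d) and gives the
algorithms. Subsection \ref{eqsec} closes the cycle of implications.

\subsection{NP-hard cases of MinHOM($H$)}\label{hardsec}

We use some standard observations. Negative costs may be allowed, since
adding a constant to all costs at a vertex does not change the optimal
homomorphisms. An input vertex may be restricted to a {\em list} of
colors: after making the costs nonnegative, give each forbidden color a
cost exceeding the sum of the costs of all permitted ones, over all
vertices. In particular, it suffices to prove hardness for an induced
subdigraph of $H$. We may also replace $H$ by its converse, by reversing
the arcs of the input.

A {\em pair} is an ordered pair $p=(a,b)$ of distinct vertices of $H$,
and its {\em reverse} is $\bar p=(b,a)$. For $\ell\in\{1,2\}$, write
$x\to_\ell y$ if $H$ has a directed walk of length $\ell$ from $x$ to
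$y$. There is a {\em link} of length $\ell$ from $(a,b)$ to $(c,d)$ if
\[
a\to_\ell c,\quad b\to_\ell d,\quad\mbox{and at most one of }
\ a\to_\ell d,\ \ b\to_\ell c\ \mbox{ holds.}
\]
The link is {\em slack} if exactly one of the last two relations holds.
Its two {\em ends} $(a,b)$ and $(c,d)$ may coincide. A {\em chain} is a
sequence of pairs in which consecutive pairs are the ends of a link, in
either direction. A pair $p$ is {\em invertible} if some chain leads
from $p$ to $\bar p$.

\begin{lemma}\label{red}
If a digraph $H$ has a slack link with an invertible end, then
MinHOM($H$) is NP-hard.
\end{lemma}

\pf A {\em variable of type} $(a,b)$ is an input vertex with list
$\{a,b\}$. Its value is $0$ when it is colored $a$, and $1$ when it is
colored $b$. Suppose that the types of variables $s,t$ are the ends of
a link. To {\em join} $s$ and $t$ is to add between them a directed path
with the length and direction of the link. The inner vertex, if there
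is one, is new and may take any color at no cost.

By the definition of a link, this imposes precisely one of the
constraints $s=t$, $s\le t$, $s\ge t$, and it imposes an inequality if
the link is slack. Under each of these constraints, $|s-t|$ is a linear
function, namely $s-t$ or $t-s$. Hence $|s-t|$ can be charged by means
of vertex costs.

Let the given slack link have ends $p$ and $q$, with $q$ invertible.
Reversing all pairs preserves links and exchanges the values $0$ and
$1$. So we may assume that this link imposes $s\le t$, where $s$ has
type $p$ and $t$ has type $q$. Fix a chain $p_0,p_1,\ldots,p_k$ with
$p_0=p$, $p_1=q$ and $p_k=\bar q$.

Let $G$ be a loopless graph. For every vertex $v$ of $G$, take variables
$v_0,\ldots,v_k$ of types $p_0,\ldots,p_k$ and join consecutive ones.
Regarded as a variable of type $q$, the vertex $v_k$ has value $1-v_k$.
For every edge $uv$ of $G$, with its ends in an arbitrary order, use the
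slack link to impose $u_0\le 1-v_k$. Choose the vertex costs so that the
total cost is
\[
\sum_{v\in V(G)}\Big(-v_0+\sum_{i=1}^k|v_i-v_{i-1}|\Big).
\]
The term of $v$ is $-1$ if $v_0=\cdots=v_k=1$, and is nonnegative
otherwise. By the edge constraints, the vertices with term $-1$ are
independent in $G$. Conversely, given an independent set $X$, put
$v_0=\cdots=v_k=1$ for $v\in X$ and set all other variables to $0$. This
satisfies the constraints and costs $-|X|$. Thus the minimum cost is
minus the independence number of $G$. \qed

It remains to exhibit chains. We display a link of length one as an
arrow labeled with a missing arc, and we use a double arrow to point out
that a link is slack. For example,
$(a,b)\xrightarrow{ad}(c,d)$ asserts that $a\to c$, $b\to d$ and
$a\nto d$; a double arrow would assert $b\to c$ as well.

\begin{lemma}\label{square}
Let a digraph $H$ have vertices with $b\mapsto y\mapsto a$ and
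$a\both x\to b$, where $x=a$ is allowed. Then MinHOM($H$) is NP-hard.
\end{lemma}

\pf The hypotheses give $a\ne b$ and $x\ne y$. Apply Lemma \ref{red} to
the chain $(a,b)\xrightarrow{ay}(x,y)\xRightarrow{yb}(b,a)$. \qed

\begin{lemma}\label{hard}
If a semicomplete digraph $H$ w.p.l.\ satisfies neither (i) nor (ii-c),
then MinHOM($H$) is NP-hard.
\end{lemma}

\pf In each case we verify the hypothesis of Lemma \ref{red} or Lemma
\ref{square}.

\medskip
{\bf Case 1:} (C1) fails. Say $1\both 2$ and $1\nto 1$. The link
$(1,2)\xrightarrow{11}(2,1)$ makes $(1,2)$ invertible, so we need only a
slack link with this end. If $2$ has a loop, the same link is slack.

Otherwise there is a third vertex $z$, as $H\ne\vec C_2$. If $z$
dominates both $1$ and $2$, then $(z,1)\xRightarrow{11}(1,2)$. If both
dominate $z$, pass to the converse. In the remaining case we may assume
that $1\mapsto z\mapsto 2$. The subdigraph induced by $\{1,2,z\}$ has
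the walks $121$, $212$ and $1z2$, but no walk of length two from $2$ to
$1$. So it has a slack link of length two from $(1,2)$ to itself.

\medskip
{\bf Case 2:} (C1) holds and (C2) fails. Then
$b\mapsto y\mapsto a\to b$ for some distinct $a,b,y$. If $a$ has a loop,
use Lemma \ref{square} with $x=a$. If $b$ has a loop, do the same in the
converse. Otherwise $a\mapsto b$ by (C1), so the three vertices play
symmetric roles, and we may assume that $y$ has no loop either.

We now have a loopless cycle $1\mapsto 2\mapsto 3\mapsto 1$. As
$H\ne\vec C_3$, there is a fourth vertex $z$. It dominates, or is
dominated by, two vertices of the cycle. Passing to the converse and
relabeling if necessary, let $z\to 1$ and $z\to 2$. Then
\[
(z,1)\xRightarrow{11}(1,2)\xrightarrow{22}(2,3)\xleftarrow{22}(z,2)
\xrightarrow{21}(1,3)\xrightarrow{11}(2,1).
\]

{\bf Case 3:} (C1) holds and (C3) fails. Suppose that $U(H^{sym})$ has
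an induced claw with center $x$. The three leaves span a tournament,
apart from loops, so they can be named so that $b\mapsto y\mapsto a$.
Then Lemma \ref{square} applies.

Otherwise $U(H^{sym})$ has an induced 4-cycle. Name its pairs of
opposite vertices $\{a,d\}$ and $\{b,c\}$ so that $a\nto d$ and
$b\nto c$. Since $a$ has a loop,
\[
(b,a)\xRightarrow{bc}(a,c)\xrightarrow{ad}(c,d)\xleftarrow{ad}(a,b),
\]
and Lemma \ref{red} applies. \qed

\subsection{Polynomial time solvable cases of MinHOM($H$)}\label{polysec}

For the rest of this section, $H$ is a semicomplete digraph w.p.l.

\begin{lemma}\label{order}
Condition (ii-c) implies (ii-d).
\end{lemma}

\pf The relation $\nto$ is transitive. Indeed, let $x\nto y\nto z$. If
$x=y$ or $y=z$, then $x\nto z$ trivially. Otherwise
$z\mapsto y\mapsto x$, and (C2) gives $x\nto z$. In the next two claims,
the vertices are not assumed to be distinct.

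\medskip
{\bf Claim 1.} There are no $a,b,c,d$ with $a\to c$, $b\to d$,
$a\nto d$ and $b\nto c$.

Suppose there are, and let $s\in\{a,d\}$ and $t\in\{b,c\}$. By
transitivity, $s\nto t$ would give $a\nto c$, and $t\nto s$ would give
$b\nto d$. Hence $s\both t$. By (C1) all these vertices have loops, so
$a\ne d$ and $b\ne c$. Also $t\notin\{a,d\}$, since $a\to t\to d$ and
$a\nto d$. Thus $a,b,d,c$ form an induced 4-cycle of $U(H^{sym})$,
contrary to (C3).

\medskip
{\bf Claim 2.} There are no $a,b,x,y$ with $a\to x\to b$ and
$a\nto y\nto b$.

Suppose there are. Then $a\nto b$. For $t\in\{a,y,b\}$, the relation
$x\nto t$ would give $x\nto b$, and $t\nto x$ would give $a\nto x$.
Hence $x\both t$. By (C1), the vertices $a,y,b$ have loops, so they are
distinct. They are pairwise nonadjacent in $U(H^{sym})$ and $x$ is
adjacent to all three. This is an induced claw, contrary to (C3).

\medskip
Define the {\em score} of $x$ by $\sigma(x)=|N^+(x)|-|N^-(x)|$. If
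$x\to b$ and $y\nto b$, then $N^+(y)\subsetneq N^+(x)$ by Claim 1 and
$N^-(x)\subseteq N^-(y)$ by Claim 2, so $\sigma(y)<\sigma(x)$. Likewise,
if $a\to x$ and $a\nto y$, then $N^-(y)\subsetneq N^-(x)$ and
$N^+(x)\subseteq N^+(y)$, so $\sigma(y)>\sigma(x)$.

Thus an arc remains an arc when its tail is replaced by a vertex of at
least the same score, or its head by a vertex of at most the same score.
Any ordering by nonincreasing score is therefore a staircase ordering.
\qed

If $1,\ldots,n$ is a staircase ordering of $H$, there are integers
$1\le m(1)\le\cdots\le m(n)\le n+1$ such that
\begin{equation}\label{stair}
i\to j\quad\mbox{if and only if}\quad m(i)\le j.
\end{equation}

\begin{lemma}\label{poly}
If (i) or (ii-d) holds, then MinHOM($H$) is polynomial time solvable.
\end{lemma}

\pf Let $D$ be the input digraph. Under (i), the color of one vertex
determines the colors in its whole connected component. So there are at
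most three colorings to try for each component.

Under (ii-d), build a network with nodes $(u,i)$, where $u\in V(D)$ and
$1\le i\le n+1$. Identify all nodes $(u,1)$ to form the source, and all
nodes $(u,n+1)$ to form the sink. For $1\le i\le n$, add
\begin{itemize}
\item for each vertex $u$ of $D$, an arc from $(u,i)$ to $(u,i+1)$ of
capacity $c_i(u)$, and the opposite arc with infinite capacity;
\item for each arc $uv$ of $D$, an arc from $(u,i)$ to $(v,m(i))$ of
infinite capacity.
\end{itemize}
A cut has finite capacity precisely when its source side is
$\{(u,i): i\le f(u)\}$ for a mapping $f:V(D)\to V(H)$ such that
$m(f(u))\le f(v)$ for all $uv\in A(D)$. By (\ref{stair}), these mappings
are the homomorphisms of $D$ to $H$. The capacity of the cut is the cost
of $f$, so one minimum cut computation solves the problem. \qed

\subsection{Proving that (ii-a)--(ii-d) are equivalent}\label{eqsec}

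\begin{lemma}\label{ac}
Condition (ii-a) implies (ii-c).
\end{lemma}

\pf A violation of (C1) is a copy of $W$ or a 2-cycle in $I$. Given
(C1), a triple $b\mapsto y\mapsto a\to b$ induces $R$, $R'$, or
$\vec C_3$ with or without loops. All are excluded, so (C2) holds.

By (C1), every edge of $U(H^{sym})$ lies in the proper interval graph
$U(L^{sym})$. This graph has no induced claw, since an interval meeting
three disjoint intervals contains the middle one. It has no induced
4-cycle, since two intervals that meet the same two disjoint intervals
both cover the gap between them. \qed

\begin{lemma}\label{db}
Condition (ii-d) implies (ii-b).
\end{lemma}

\pf Let $1,\ldots,n$ be a staircase ordering. By definition,
\begin{equation}\label{back}
\mbox{if $i<j$ and $j\to i$, then $x\to y$ for all
$x,y\in\{i,\ldots,j\}$.}
\end{equation}
As $H$ is semicomplete, it follows that $i\to j$ whenever $i<j$. Hence
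$x\mapsto y\mapsto z$ implies $x<y<z$, and then $z\nto x$ by
(\ref{back}). So $H$ has no induced $R$.

Cut the ordering between $i$ and $i+1$ whenever $i+1\nto i$, and let the
resulting blocks induce $S_1,\ldots,S_k$. By (\ref{back}), no arc goes
from a block to an earlier one, so $H=TT_k[S_1,\ldots,S_k]$.

Let $S$ be a block other than a single loopless vertex. Its consecutive
vertices are joined by symmetric arcs, so $U(S^{sym})$ is connected, and
$S$ is reflexive by (\ref{back}). Assign to each vertex $i$ of $S$ the
interval $[m(i)-2^{-i},\,i]$. Both endpoints increase strictly with $i$,
so no interval contains another. For $i<j$, the intervals of $i$ and $j$
meet exactly when $m(j)\le i$, that is, when $i\both j$. \qed

\begin{lemma}\label{ba}
Condition (ii-b) implies (ii-a).
\end{lemma}

\pf The graph $U(L^{sym})$ is a disjoint union of proper interval
graphs, and so is one itself. Every directed cycle of $H$ lies in a
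single reflexive $S_i$. Hence $I$ is a transitive tournament. Moreover,
each digraph forbidden in (ii-a) has a spanning cycle, so the only one
that could occur is $\vec C_3^*$, inside some $S_i$.

Suppose that $u\mapsto v\mapsto w\mapsto u$ in $S_i$. The set
$T=\{t\in V(S_i): w\mapsto t\mapsto v\}$ contains $u$ but not $v$. By
connectivity, there are $t\in T$ and $s\in V(S_i)\setminus T$ with
$s\both t$. Clearly $s\ne v,w$.

As $S_i$ has no induced $R$, neither $t\mapsto v\mapsto s$ nor
$s\mapsto w\mapsto t$ is possible. Thus $w\to s\to v$. At least one of
these two arcs is symmetric, since $s\notin T$. If exactly one is, then
$s,v,w$ induce $R$. If both are, then $s,t,v,w$ induce a claw in the
proper interval graph $U(S_i^{sym})$. Either way we have a
contradiction. \qed

\noindent{\bf Proof of Theorem \ref{main}:} Lemmas \ref{ac},
\ref{order}, \ref{db} and \ref{ba} give
\[
\mbox{(ii-a)}\Rightarrow\mbox{(ii-c)}\Rightarrow\mbox{(ii-d)}
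\Rightarrow\mbox{(ii-b)}\Rightarrow\mbox{(ii-a)}.
\]
The statements on complexity are Lemmas \ref{poly} and \ref{hard}. \qed

Taking $H=L$ gives the reflexive classification \cite[Theorem 2.1]{KG}.

\begin{corollary}
For a reflexive semicomplete digraph $H$, the problem MinHOM($H$) is
polynomial time solvable when $H$ has no induced $R$ or $\vec C_3^*$ and
$U(H^{sym})$ is a proper interval graph, and is NP-hard otherwise.
\end{corollary}

\section{Further Research}

Kim and Gutin \cite{KG} also asked about semicomplete multipartite
digraphs w.p.l. The complexity of these is now determined by
\cite{HR,T}, and it would be interesting to have a direct proof of
comparable length to the one above. Lemma \ref{red} holds for all
digraphs, but staircase orderings will not suffice. For instance, the
directed path on three vertices is a bipartite tournament with a
polynomial time solvable problem, and it has no staircase ordering
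because its out-neighborhoods are not nested.

\end{document}
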